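# When Expectation-Maximization Fails under Right-Censored Reporting Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under right-censored reporting delays, an event is seen only if its report arrives before follow-up ends. Shikuri and Fujisawa proved that maximum likelihood is consistent in this setting and proposed a Monte Carlo expectation-maximization (EM) algorithm to compute it. In this study, we show that consistency does not extend to the algorithm. The reporting hazard is constant throughout. Take any piecewise-proportional hazards model with bounded covariates, and any covariate-independent censoring time with a nonincreasing, nonconstant hazard and a finite third moment. Sufficiently slow reporting then creates a spurious local maximum of the population likelihood. In large samples, the algorithm moves from its published initialization to a neighborhood of this maximum, stays there for exponentially many iterations, and underestimates the event hazard by a factor that diverges as reporting slows. Conversely, if the event hazard is constant within each of finitely many strata and the censoring hazards are nondecreasing, the algorithm is consistent from every start. For stratified piecewise-constant hazards and every nondegenerate dataset, exact EM from the published initialization returns the stationary point with the lowest event hazard.

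## 1 Introduction

Survival data are often incomplete because events become known only after a delay. Shikuri and Fujisawa (2025) study a known cohort in which an event time is disclosed by a later report, and that report may be censored. Similar data arise in disability insurance (Buchardt et al., 2025) and in warranty analysis, where the date of sale is learned only when a product is returned (Ye and Ng, 2014).

Shikuri and Fujisawa prove that the global maximizer of the likelihood is consistent. They compute it by Monte Carlo EM, initialized by treating every unreported individual as event-free, and transfer the fitted hazards to cohorts with short follow-up. Their algorithmic guarantee is that exact EM never decreases the likelihood. The natural improvement would be consistency of the estimate that the algorithm returns.

Local maxima are the obstacle to such a guarantee. A small number of reports can be explained by rare events reported promptly, or by common events reported slowly. Chapelle (2014) noted this ambiguity in a related model. In an identifiable model, the true explanation eventually has the higher likelihood. However, the false one may persist as a local maximum. Appendix A reviews related work on this question.

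In this study, we show that the answer depends on the censoring distribution, although censoring factors out of the likelihood. We first identify the stationary point that exact EM selects in stratified piecewise-constant models. We then give a necessary and sufficient condition for slow reporting to create a spurious maximum of the rare-event type, and show that this maximum traps Monte Carlo EM for exponentially many iterations. In the model used in the experiments of Shikuri and Fujisawa, the condition holds for every true event hazard when censoring is a covariate-independent mixture of two distinct exponential distributions. Finally, we prove global convergence for stratified constant hazards when the censoring hazard is nondecreasing. For constant hazards and Weibull censoring, the algorithm is therefore consistent at all parameter values if and only if the Weibull shape is at least one.

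We are not aware of an earlier global analysis of EM for this observation scheme. All proofs are in Appendices B and C.

## 2 Survival Analysis with Reporting Delays

This section fixes the model and the algorithm.

### 2.1 Problem Setting

The event time $T_1$, the delay $T_2$, and the censoring time $C>0$ are independent given covariates $X\sim P_X$. Let $T=T_1+T_2$. For $n$ independent individuals we observe $X$, $Y=\min\{T,C\}$, and $V=\mathbb I(T\le C)$. We also observe $Z=T_1$ when $V=1$. Write $S_c(y\mid x)=\Pr(C>y\mid X=x)$. We do not require $C$ to have a density, so administrative censoring at $\tau$ is covered by using $\min\{C,\tau\}$.

The hazards of $T_1$ and $T_2$ are
$$h_1(z\mid x)=\exp\bigl(\theta^\top\xi(z,x)\bigr),\qquad h_2(t\mid x)=\lambda,$$
where $\xi$ is a known feature map. The following assumption is in force throughout.

**Assumption 1.** The map $\xi$ is bounded, and $\iota^\top\xi\equiv1$ for some vector $\iota$. Its coordinates are linearly independent under $S_c(z\mid x)\,dz\,P_X(dx)$. Moreover, $\mathbb EC^3<\infty$.

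Given a finite partition of time into intervals $I_k$, we use three special cases.

- The *proportional model* has $h_1=\alpha_k\exp(\beta^\top x)$ on $I_k$. Shikuri and Fujisawa use it with three intervals.
- The *stratified model* has finitely many values of $x$, and a free constant hazard on each cell $\{x\}\times I_k$.
- The *constant model* has $h_1=\alpha$ and no covariates.

Write $\omega=(\theta,\lambda)$, and mark true values by an asterisk. Unless stated otherwise, distances and concavity refer to the coordinates $(\theta,\log\lambda)$. Let $f_1$ be the density of $T_1$ and $S$ the survival function of $T$. The log likelihood is
$$\mathcal E(\omega)=\sum_{i=1}^n\Bigl(v_i\log\bigl(f_1(z_i\mid x_i)\lambda e^{-\lambda(y_i-z_i)}\bigr)+(1-v_i)\log S(y_i\mid x_i)\Bigr).$$
Its population version is $\ell(\omega)=\mathbb E\,\mathcal E(\omega)/n$.

### 2.2 Optimization

For an unreported individual, $Z=\min\{T_1,C\}$ and $W=\mathbb I(T_1\le C)$ are missing. The complete-data log likelihood of one individual is
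$$w\,\theta^\top\xi(z,x)-\int_0^z h_1(u\mid x)\,du+v\log\lambda-\lambda(y-z).\tag{1}$$

At iteration $\kappa$, the algorithm draws $s$ independent imputations of each missing pair from its conditional law under the current value $\omega_\kappa$. It then maximizes the average of (1). We allow any $s\ge1$, and $s=\infty$ denotes exact EM. The *event-free start* maximizes (1), summed over individuals, after setting every missing pair to $(y_i,0)$. This is the procedure in Sections 3.3 and 5 of Shikuri and Fujisawa (2025), without the small numerical penalty in their implementation.

A set *captures* the algorithm if there are constants $\kappa_0$ and $c>0$, independent of $n$ and $s$, with the following property. With probability tending to one as $n\to\infty$, the set contains $\omega_\kappa$ for all $\kappa_0\le\kappa\le e^{cn}$, and for all $\kappa\ge\kappa_0$ if $s=\infty$. The algorithm is *consistent* if every ball around $\omega^*$ captures it.

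## 3 Stationary Points in Finite Samples

This section concerns a fixed dataset in the stratified model. Index the cells by $k\ge1$, with hazards $\alpha_k$. Let $a_{ik}(u)$ be the length of the part of $[0,u]$ that belongs to cell $k$ for individual $i$, with $a_{ik}(u)=0$ for $u\le0$. Let $N_k$ count the reported events in cell $k$, and set
$$N=\sum_kN_k,\qquad D_k=\sum_iv_ia_{ik}(z_i),\qquad D_0=\sum_iv_i(y_i-z_i).$$

**Assumption 2.** The quantities $N_k$, $D_k$, and $D_0$ are all positive.

Write $\omega\preceq\bar\omega$ if $\alpha_k\le\bar\alpha_k$ for every $k$ and $\lambda\ge\bar\lambda$. Smaller points thus describe rarer events and faster reporting. Call a point a *barrier* if $\partial_{\alpha_k}\mathcal E\le0$ for every $k$ and $\partial_\lambda\mathcal E\ge0$ there. Every stationary point is a barrier.

Let $\mathbb E_i$ denote expectation under $\omega$ given $X=x_i$ and $T>y_i$. Define
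$$U_k=\sum_{v_i=0}\mathbb E_i\,a_{ik}(y_i-T_2),\qquad R=\sum_{v_i=0}\mathbb E_i(y_i-T_1)_+,$$
$$\Phi(\omega)=\Bigl(\Bigl(\frac{N_k}{D_k+U_k}\Bigr)_k,\ \frac{N}{D_0+R}\Bigr),$$
where $\Phi$ is written in the coordinates $(\alpha,\lambda)$. Substituting $U_k=\sum_{v_i=0}a_{ik}(y_i)$ and $R=0$ gives the event-free start $\omega_\bot$. Substituting $U_k=0$ and $R=\sum_{v_i=0}y_i$ gives a point $\omega_\top$.

**Theorem 1.** *In the stratified model, under Assumption 2, the following hold.*

1. *The iterates of $\Phi$ from $\omega_\bot$ and $\omega_\top$ converge to stationary points $\omega^-$ and $\omega^+$. Every stationary point satisfies $\omega^-\preceq\omega\preceq\omega^+$.*
2. *Exact EM from the event-free start satisfies $\omega_\kappa\preceq\bar\omega$ for every $\kappa$ and every barrier $\bar\omega$. It converges to $\omega^-$.*

The optimization error of exact EM therefore always favors lower risk. The theorem also gives a check: the two limits bracket the maximum likelihood estimator, and their agreement certifies global optimality. For constant hazards, they solve the optimization problem.

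**Theorem 2.** *In the constant model, under Assumption 2, the unique global maximizer of $\mathcal E$ is $\omega^+$ if $D_1<D_0$, and $\omega^-$ if $D_1>D_0$.*

Thus, when the observed delays exceed the observed event times on average, exact EM from the event-free start fails whenever there is more than one stationary point.

## 4 Convergence in Large Samples

This section shows that such failures can persist with unlimited data from a correctly specified model.

### 4.1 Slow Reporting

Return to the general model, and define the measure
$$\mu(dx,dz,dt)=S_c(z+t\mid x)\,P_X(dx)\,dz\,dt,\qquad z,t\ge0.$$
Let $\bar\eta$ be the unique solution of the first equation below, and define $\Gamma$ by the second:
$$\int\xi\,\bigl(e^{\bar\eta^\top\xi}-f_1^*\bigr)\,d\mu=0,\qquad \Gamma=\int t\,\bigl(e^{\bar\eta^\top\xi}-f_1^*\bigr)\,d\mu.\tag{2}$$
The number $\Gamma$ depends only on $\xi$, $\theta^*$, and the law of $(X,C)$.

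Let $\mathcal B_\varepsilon(\vartheta,\lambda;r)$ be the closed ball of radius $r$ around $(\vartheta+\iota\log\varepsilon,\lambda)$. As $\varepsilon\to0$, its points have event hazards of order $\varepsilon$ and reporting hazards of order one.

**Theorem 3.** *Fix $\theta^*$ and the law of $(X,C)$, and let $\lambda^*=\varepsilon$.*

1. *Suppose $\Gamma>0$. There is a point $(\vartheta^\dagger,\lambda^\dagger)$ such that, for every $r>0$ and all sufficiently small $\varepsilon$, the ball $\mathcal B_\varepsilon(\vartheta^\dagger,\lambda^\dagger;r)$ contains a local maximizer of $\ell$ that is not global, and captures the algorithm from the event-free start. Moreover, with probability tending to one, all iterates up to $e^{cn}$ satisfy $\sup h_1\le B\varepsilon$, where $c>0$ may depend on $\varepsilon$ but $B$ does not.*
2. *Suppose $\Gamma\le0$. For every $(\vartheta,\lambda)$ and $r$, the ball $\mathcal B_\varepsilon(\vartheta,\lambda;r)$ contains no stationary point of $\ell$ once $\varepsilon$ is sufficiently small.*

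In the first part, $\varepsilon$ stays fixed while $n\to\infty$. The true event hazard is bounded away from zero, so it is underestimated by a factor of order $1/\varepsilon$. Increasing the Monte Carlo size does not help. The transfer procedure of Shikuri and Fujisawa retains the first-stage baseline and reporting hazards, and hence inherits the error in those components.

### 4.2 Proportional Hazards Models

The sign of $\Gamma$ can often be read from the censoring distribution alone. When $\Pr(C>z)>0$, let $\chi(z)$ be the standard deviation of $C-z$ divided by its mean, both conditional on $C>z$.

**Theorem 4.** *Consider the proportional model with $C$ independent of $X$.*

1. *If $\chi\le1$ everywhere, then $\Gamma\le0$ for every partition, covariate law, and $\theta^*$.*
2. *If $\chi>1$ somewhere, then $\Gamma>0$ for some partition into three intervals and some $\theta^*$.*
3. *If $\chi\ge1$ everywhere and $C$ is not exponential, then $\Gamma>0$ for every partition, covariate law, and $\theta^*$. This includes every nonexponential $C$ with log-convex $S_c$, that is, with nonincreasing hazard.*

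A mixture of two distinct exponentials falls under the third part. It has a positive bounded density and involves no administrative censoring. It arises whenever a cohort contains two unobserved groups with different constant dropout rates.

The mechanism is as follows. The true event density falls within each interval as the population at risk is depleted. A rare-event fit has no depletion, so it places events too late. Under a decreasing censoring hazard, later events have more follow-up remaining, and the fit would predict longer observed delays than the data show. It compensates by increasing the reporting hazard, which in turn supports the rare-event explanation.

### 4.3 Global Convergence

The opposite condition on censoring removes all spurious stationary points when event hazards are constant in time.

**Assumption 3.** For each $x$, the function $S_c(\cdot\mid x)$ is log-concave.

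This means that the censoring hazard is nondecreasing. It covers exponential and uniform censoring, with or without an administrative cutoff.

**Theorem 5.** *Consider the stratified model with one time interval. Under Assumption 3, for every true parameter, $\omega^*$ is the only stationary point of $\ell$. The algorithm is consistent from any initial value, including a data-dependent one.*

Theorems 3–5 together give a sharp boundary.

**Corollary 1.** *In the constant model, suppose that $S_c$ is either log-concave or log-convex. The algorithm from the event-free start is consistent for all $(\alpha^*,\lambda^*)$ if and only if $S_c$ is log-concave. For Weibull or gamma censoring, this means that the shape is at least one.*

Theorem 5 cannot be extended from strata to regression, even when all three times are conditionally exponential.

**Proposition 1.** *Let $X$ be a bounded scalar with at least three support points, and let $h_1=\alpha e^{\beta x}$. Suppose that $C$ given $X=x$ is exponential with rate $\gamma(x)=\gamma_0e^{\gamma_1x}$, where $\gamma_1\notin\{0,\beta^*\}$. Then $\Gamma>0$.*

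## 5 Numerical Example

A single barrier certifies failure, so an explicit example needs no simulation.

**Survival Model.** Take the constant model with $(\alpha^*,\lambda^*)=(100,0.1)$. Let $C=0.01$ with probability $1000/1001$, and $C=1$ otherwise. Then
$$S^*(y)=\frac{100e^{-0.1y}-0.1e^{-100y}}{99.9},\qquad S^*(0.01)\approx0.999632,\qquad S^*(1)\approx0.905743.$$
Per 1001 individuals, the expected number of reports lies in $[0.461,0.463]$. The expected total observed delay is at most $0.01\cdot0.368+0.1/2<0.054$.

**Evaluation.** At $(\alpha,\lambda)=(0.6,3.6)$, put $u_1=-\alpha\,\partial_\alpha\log S$ and $u_2=-\lambda\,\partial_\lambda\log S$. Lemma 3 gives
$$u_1(y)=\frac{2.16\int_0^y(y-t)e^{-3t}dt}{1+0.2(1-e^{-3y})},\qquad u_2(y)=\frac{2.16\int_0^yte^{-3t}dt}{1+0.2(1-e^{-3y})}.$$
Hence $u_1(1)>0.413$, $u_2(1)<0.162$, and $1000\,u_j(0.01)\in[0.104,0.108]$. It follows that
$$1001\,\alpha\,\partial_\alpha\ell\le0.463-0.9996\cdot0.104-0.905\cdot0.413<-0.01,$$
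$$1001\,\lambda\,\partial_\lambda\ell\ge0.461-3.6\cdot0.054-0.108-0.906\cdot0.162>0.01.$$

**Result.** Almost surely, this point is a barrier for all large $n$. By Theorem 1, exact EM from the event-free start never leaves the region $\alpha\le0.6$, $\lambda\ge3.6$. The probability of an event by time $0.05$ exceeds 99%, but its estimate stays below 3%. By Theorem 2, iterating $\Phi$ from $\omega_\top$ recovers the maximum likelihood estimator. Exchanging the two true rates exchanges the roles of $\omega^-$ and $\omega^+$, so neither start suffices alone.

## 6 Conclusion

The consistency theorems of Shikuri and Fujisawa concern the global maximizer, and this study shows that they do not extend to their algorithm without further conditions. Our failures occur when reports are rare, and Theorem 3 does not quantify how slow reporting must be. Our convergence theorem requires event hazards that are constant in time. In particular, their simulations use covariate-independent exponential censoring, for which $\Gamma=0$, and we do not decide global convergence for that regression design.

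## References

Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 531–547.

Balakrishnan, S., Wainwright, M. J., and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.* 45, 77–120.

Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

Buchardt, K., Furrer, C., and Sandqvist, O. (2025). Estimation for multistate models subject to reporting delays and incomplete event adjudication with application to disability insurance. *Ann. Appl. Stat.* 19, 2782–2802.

Chapelle, O. (2014). Modeling delayed feedback in display advertising. *KDD*.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *NeurIPS*.

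Kalbfleisch, J. D. and Lawless, J. F. (1989). Inference based on retrospective ascertainment: An analysis of the data on transfusion-related AIDS. *J. Amer. Statist. Assoc.* 84, 360–372.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4, 2111–2245.

Shikuri, Y. and Fujisawa, H. (2025). Learning survival models with right-censored reporting delays. arXiv:2510.04421.

Tarski, A. (1955). A lattice-theoretical fixpoint theorem and its applications. *Pacific J. Math.* 5, 285–309.

Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* 11, 95–103.

Xu, J., Hsu, D., and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*.

Ye, Z. and Ng, H. K. T. (2014). On analysis of incomplete field failure data. *Ann. Appl. Stat.* 8, 1713–1727.

## A Related Work

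### A.1 Convergence of EM

Classical theory gives convergence to stationary points (Wu, 1983). Balakrishnan et al. (2017) transfer local guarantees from population EM to its sample version. For Gaussian mixtures, Xu et al. (2016) give a global analysis with two balanced components, while Jin et al. (2016) construct spurious population maxima with three or more. Lemmas 1 and 2 are routine arguments in this tradition. Theorem 1 uses monotone iteration in the spirit of Tarski (1955). Step 3 of the proof of Theorem 3 adapts the Łojasiewicz length argument, as used by Absil et al. (2005).

### A.2 Delay Models

The closest earlier observation is the ambiguity between conversion probability and delay in Chapelle (2014). The symmetry of a sum of two exponential times in its rates is also familiar as the pharmacokinetic flip-flop. Here, the reported event times break that symmetry. Our limiting objective is a thinned Poisson likelihood of the kind used by Kalbfleisch and Lawless (1989). The monotone-hazard comparisons are standard tools of reliability theory (Barlow and Proschan, 1975).

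## B Preliminaries

### B.1 Stability of the Iteration

**Lemma 1.** *Let $L(\omega)$ and $Q(\omega'\mid\omega)$ be continuous on Euclidean space, with $L$ and $Q(\cdot\mid\omega)$ differentiable. Suppose that $Q(\cdot\mid\omega)$ is concave with a unique maximizer $M(\omega)$, and that*
$$L(\omega')-L(\omega)\ge Q(\omega'\mid\omega)-Q(\omega\mid\omega).\tag{3}$$

*(a) The fixed points of $M$ are the stationary points of $L$. Every limit point of an orbit of $M$ is stationary.*

*(b) Suppose also that all orbits are bounded and that $L$ has only one stationary point $\omega^\dagger$. Given a compact set $K$ and $r>0$, there exist a closed ball $K'$, $\delta>0$, and $\kappa_0$ with the following property. Start from $\omega_0\in K$, and obtain $\omega_{\kappa+1}$ by maximizing a concave function $Q_\kappa$. Assume that*
$$\sup_{K'}|Q_\kappa-Q(\cdot\mid\omega_\kappa)|\le\delta\quad\text{whenever }\kappa<J\text{ and }\omega_\kappa\in K'.$$
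*Then the iterates up to $J$ exist and lie in $K'$, and $|\omega_\kappa-\omega^\dagger|\le r$ for $\kappa_0\le\kappa\le J$.*

*Proof.* If a concave function is larger at the center of a ball than everywhere on its boundary, its maximizers exist and lie inside the ball. This shows that $M$ is continuous. It also shows that, for any $\sigma>0$, a sufficiently accurate concave approximation of $Q(\cdot\mid\omega)$ on the $\sigma$-ball around $M(\omega)$ has its maximizers in that ball. The required accuracy is uniform for $\omega$ in a compact set.

By (3), $L-Q(\cdot\mid\omega)$ is minimized at $\omega$, so the two gradients agree there. Fixed points are therefore exactly the stationary points, and $L(M\omega)>L(\omega)$ elsewhere. At a limit point of an orbit, monotonicity and continuity give $L(M\omega)=L(\omega)$. This proves (a).

In (b), every orbit converges to $\omega^\dagger$, which is thus the strict global maximizer of $L$. Choose $l<L(\omega^\dagger)$ so large that $M$ maps the compact set
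$$\mathcal V=\{\omega:|\omega-\omega^\dagger|\le r,\ L(\omega)\ge l\}$$
into the ball of radius $r/2$. Since $L(M\omega)>l$ on $\mathcal V$, we have $M(\mathcal V)\subset\operatorname{int}\mathcal V$. The open sets $M^{-\kappa}(\operatorname{int}\mathcal V)$ increase and cover the space, so $M^{\kappa_0}(K)\subset\operatorname{int}\mathcal V$ for some $\kappa_0$.

Let $K_1$ be a compact neighborhood of $\mathcal V\cup\bigcup_{\kappa\le\kappa_0}M^\kappa(K)$. For small $\sigma$, uniform continuity shows that a sequence from $K$ with $|\omega_{\kappa+1}-M\omega_\kappa|\le\sigma$ stays in $K_1$, and lies in $\mathcal V$ from time $\kappa_0$ onward. Take $K'$ to contain $K_1$ and the $\sigma$-neighborhood of $M(K_1)$, and choose $\delta$ by the first paragraph. ∎

Let $\hat Q_\kappa$ be the average of (1) over individuals and imputations at iteration $\kappa$. Let $\bar Q(\cdot\mid\omega)$ be the population mean of this objective when imputation uses a fixed $\omega$. By Jensen's inequality, $\ell$ and $\bar Q$ satisfy (3).

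**Lemma 2.** *Fix the true parameter, a closed ball $K'$, and $\delta>0$. There is $c>0$ such that, with probability tending to one,*
$$\sup_{K'}|\hat Q_\kappa-\bar Q(\cdot\mid\omega_\kappa)|\le\delta$$
*for all $\kappa\le e^{cn}$ with $\omega_\kappa\in K'$. For exact EM, no upper bound on $\kappa$ is needed.*

*Proof.* On $K'$, both (1) and its gradient are bounded by a constant times $1+y$. Its conditional mean given the observation is continuous in $(\omega',\omega)$. Averages of i.i.d. continuous functions on a compact set converge uniformly in probability if they have an integrable envelope (Newey and McFadden, 1994, Lemma 2.4). This proves the claim for exact EM, with tolerance $\delta/2$.

With probability tending to one, $n^{-1}\sum_i(1+y_i)^2$ is bounded by a fixed constant. On this event the objectives are uniformly Lipschitz, so it suffices to control the Monte Carlo error on a fixed finite net of $K'$. Given the data and the past, the individual contributions are independent. Hoeffding's inequality bounds the probability of an error above $\delta/2$ by $B'e^{-2cn}$ per iteration, for constants $B',c>0$. A union bound completes the proof. ∎

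### B.2 Constant Hazards

In the constant model, let $h$ be the hazard of $T$, and put $P(h)=(\alpha-h)(\lambda-h)$. Bars refer to a second parameter value.

**Lemma 3.** *For $y>0$, the following hold.*

*(a) The functions $u_1=-\alpha\,\partial_\alpha\log S$ and $u_2=-\lambda\,\partial_\lambda\log S$ satisfy $u_j(y)=h(y)\,\mathbb E[T_j\mid T=y]$.*

*(b) The hazard $h$ increases from $0$ and stays below $\min\{\alpha,\lambda\}$. There is a positive function $b$ such that $\bar h(y)-h(y)$ has the sign of*
$$\int_0^y b(t)\,(\bar P-P)(h(t))\,dt.$$
*In particular, $h(y)$ is strictly increasing in $\alpha$ and in $\lambda$.*

*(c) If $\omega\preceq\bar\omega$, then $-(\bar\alpha-\alpha)\le h-\bar h\le\lambda-\bar\lambda$. Each inequality is strict when its bound is nonzero.*

*Proof.* We have $S(y)=e^{-\alpha y}+\int_0^y\alpha e^{-\alpha z-\lambda(y-z)}dz$, which is symmetric in $\alpha$ and $\lambda$. Differentiating in $\lambda$ gives (a) for $j=2$, and symmetry gives $j=1$.

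Since $S''+(\alpha+\lambda)S'+\alpha\lambda S=0$ and $S'(0)=0$, we have $h'=P(h)$ and $h(0)=0$. Consequently,
$$(\bar h-h)'=(\bar h+h-\bar\alpha-\bar\lambda)(\bar h-h)+(\bar P-P)(h).$$
An integrating factor gives (b).

Finally, $p=h/\lambda<1$ solves $p'=(\alpha-\lambda p)(1-p)$. Comparison of differential equations gives $p\le\bar p$, so $h-\bar h\le(\lambda-\bar\lambda)p$. Symmetry gives the other half of (c). ∎

## C Proofs

### C.1 Proof of Theorem 1

Conditioning on $T_2$ or on $T_1$ gives
$$S(y_i\mid x_i)=\mathbb E\exp\Bigl(-\sum_k\alpha_ka_{ik}(y_i-T_2)\Bigr)=\mathbb E\exp\bigl(-\lambda(y_i-T_1)_+\bigr).$$
Therefore
$$\partial_{\alpha_k}\mathcal E=N_k/\alpha_k-D_k-U_k,\qquad\partial_\lambda\mathcal E=N/\lambda-D_0-R.$$
The stationary points are the fixed points of $\Phi$, and the barriers are the points with $\Phi(\bar\omega)\preceq\bar\omega$.

Given $T>y_i$, the density of $y_i-T_2$ is proportional to $\exp(\lambda u-\sum_k\alpha_ka_{ik}(u))$ on $u\le y_i$. Increasing $\omega$ in the order $\preceq$ multiplies this density by a nonincreasing function. Hence $U_k$ is nonincreasing in $\omega$.

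Given $T>y_i$, the hazard of $T_1$ at $z<y_i$ is
$$\tilde h_i(z)=\frac{h_1(z)e^{-\lambda(y_i-z)}}{\Pr(T>y_i\mid T_1>z)}=\frac{h_1(z)}{1+\lambda\int_z^{y_i}\exp\bigl(\int_z^u(\lambda-h_1)\bigr)du},$$
where conditioning on $x_i$ is suppressed. It is at most $h_1(z)$ and is nondecreasing in $\omega$. The corresponding survival function $\tilde S_i$ is thus nonincreasing in $\omega$, and $R=\sum_{v_i=0}\int_0^{y_i}(1-\tilde S_i)$ is nondecreasing.

It follows that $\Phi$ preserves $\preceq$. It is continuous and takes values between $\omega_\bot$ and $\omega_\top$. Its iterates from these two points are monotone and enclose every fixed point, which proves the first part.

The exact EM update is
$$\alpha_k^{\rm new}=\frac{N_k+\sum_{v_i=0}\int_0^{y_i}\tilde h_i\tilde S_i\,da_{ik}}{D_k+\sum_{v_i=0}\int_0^{y_i}\tilde S_i\,da_{ik}},\qquad\lambda^{\rm new}=\frac N{D_0+R}.$$
Let $\bar\omega$ be a barrier and $\omega\preceq\bar\omega$. The numerator of $\alpha_k^{\rm new}$ minus $\bar\alpha_k$ times its denominator equals
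$$N_k-\bar\alpha_kD_k-\sum_{v_i=0}\int_0^{y_i}(\bar\alpha_k-\tilde h_i)\tilde S_i\,da_{ik}.$$
Both factors in the integrand are nonnegative and are at least their values at $\bar\omega$. At $\bar\omega$, the expression equals $\bar\alpha_k\partial_{\alpha_k}\mathcal E(\bar\omega)\le0$, because the observed score is the conditional mean of the complete score. Thus $\alpha_k^{\rm new}\le\bar\alpha_k$. Also, $\lambda^{\rm new}\ge N/(D_0+R(\bar\omega))\ge\bar\lambda$.

Since $\omega_\bot\preceq\Phi(\bar\omega)\preceq\bar\omega$, all iterates lie below $\bar\omega$. For any $s$ and any current value, the update satisfies
$$\frac{N_k}{\sum_iy_i}\le\alpha_k^{\rm new}\le\frac n{D_k},\qquad\frac N{\sum_iy_i}\le\lambda^{\rm new}\le\frac N{D_0}.\tag{4}$$
The orbit is therefore bounded. Its limit points are stationary by Lemma 1(a) and lie below the barrier $\omega^-$, so they equal $\omega^-$. ∎

### C.2 Proof of Theorem 2

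By symmetry, assume $D_1<D_0$. A global maximizer exists because $\mathcal E\le N\log(\alpha\lambda)-\alpha D_1-\lambda D_0$. Every global maximizer has $\alpha\ge\lambda$, since
$$\mathcal E(\alpha,\lambda)-\mathcal E(\lambda,\alpha)=(\alpha-\lambda)(D_0-D_1).$$
By Theorem 1, $\omega^+$ also has $\alpha\ge\lambda$. It suffices to show that this region contains only one stationary point.

Put $d=(\alpha-\lambda)/2$. Given $T=y$, the density of $T_2-T_1$ is proportional to $e^{du}$ on $[-y,y]$. Its mean is $y\Lambda(dy)$, where
$$\Lambda(u)=\coth u-\frac1u=\sum_{j\ge1}\frac{2u}{u^2+j^2\pi^2}.$$
On $(0,\infty)$, the function $\Lambda$ increases from $0$, while $\Lambda(u)/u$ decreases. By Lemma 3(a), the sum and difference of the score equations are
$$2N=\alpha D_1+\lambda D_0+\sum y_ih(y_i),\tag{5}$$
$$\alpha D_1-\lambda D_0=\sum y_ih(y_i)\Lambda(dy_i),\tag{6}$$
with sums over unreported individuals. Equation (6) excludes $\alpha=\lambda$ and gives $\alpha D_1\ge\lambda D_0$.

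Suppose that there are two solutions with $\alpha>\lambda$. The right side of (5) is strictly increasing in both parameters, so we may label them with $\bar\lambda<\lambda<\alpha<\bar\alpha$. Let $g=\bar h-h$. The affine function $\bar P-P$ equals $\bar\alpha\bar\lambda-\alpha\lambda$ at $0$ and is negative at $\lambda$. By Lemma 3(b), there is $y_\circ\in[0,\infty]$ such that $g\ge0$ before $y_\circ$ and $g\le0$ after it.

If $\bar\alpha\bar\lambda\le\alpha\lambda$, we can take $y_\circ=0$. Otherwise, the arithmetic–geometric mean inequality gives $\bar\alpha/\alpha-1>1-\bar\lambda/\lambda>0$. Together with $\alpha D_1\ge\lambda D_0$, this yields
$$\bar\alpha D_1+\bar\lambda D_0>\alpha D_1+\lambda D_0.$$
Then (5) gives $\sum y_ig(y_i)<0$, and so $y_\circ<\infty$. In both cases,
$$\sum y_ig(y_i)\Lambda(dy_i)\le\Lambda(dy_\circ)\sum y_ig(y_i)\le0.$$

Since $\bar d>d$ and $\Lambda(u)/u$ decreases, the right side of (6) divided by $d$ is no larger at $\bar\omega$ than at $\omega$. The left side divided by $d$ is
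$$D_1+D_0-(D_0-D_1)\frac{\alpha+\lambda}{\alpha-\lambda},$$
which is strictly larger at $\bar\omega$. This is a contradiction. ∎

### C.3 Proof of Theorem 3

Write $\theta=\vartheta+\iota\log\varepsilon$ and $g_\vartheta=e^{\vartheta^\top\xi}$, so that $h_1=\varepsilon g_\vartheta$. In this proof, $\omega=(\vartheta,\lambda)$. Put $\langle\psi\rangle=\mathbb E\int_0^C\psi\,dz$.

**Step 1: The limiting objectives.** Remove the terms $v\log\varepsilon$ and $w\log\varepsilon$ from the observed and complete log likelihoods. They do not affect maximization. Divide the resulting versions of $\ell$ and $\bar Q$ by $\varepsilon$, and call them $L_\varepsilon$ and $Q_\varepsilon$. We claim that these converge locally uniformly to
$$L(\omega)=L_0(\omega)-\bigl\langle g_\vartheta(1-e^{-\lambda(C-z)})\bigr\rangle,$$
$$Q(\omega'\mid\omega)=L_0(\omega')-\langle g_{\vartheta'}\rangle+\bigl\langle(\vartheta'^\top\xi-\lambda'(C-z))\,g_\vartheta e^{-\lambda(C-z)}\bigr\rangle,$$
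where $L_0(\omega)=\int(\vartheta^\top\xi+\log\lambda-\lambda t)f_1^*\,d\mu$.

Reported triples $(x,z,t)$ have density $\varepsilon f_1^*e^{-\varepsilon t}$ with respect to $\mu$. Since $f_1^*$ is bounded and $\int(1+z+t)\,d\mu<\infty$, their contribution converges to $L_0$.

Given $(X,C)$, the true probability of no report tends to one. Moreover,
$$-\varepsilon^{-1}\log S(C\mid X)\to\int_0^Cg_\vartheta(1-e^{-\lambda(C-z)})\,dz,$$
and the left side lies between $0$ and $\int_0^Cg_\vartheta\,dz$ because $T\ge T_1$.

The imputation density on $\{w=1\}$ is $q(z)=f_1(z\mid X)e^{-\lambda(C-z)}/S(C\mid X)$. We have $q/\varepsilon\to g_\vartheta e^{-\lambda(C-z)}$. Using $T\ge T_1$ again, $q/\varepsilon\le g_\vartheta$ once $\varepsilon\sup g_\vartheta\le\lambda$. The remaining imputation mass sits at $(C,0)$ and tends to one.

All unreported contributions are thus bounded by a constant times $C+C^2$. Dominated convergence applies along every convergent sequence of parameters, which proves the claim. In the same way, the objective defining the event-free start converges to $L_0(\omega')-\langle g_{\vartheta'}\rangle$.

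**Step 2: The limiting landscape.** We use the following fact. If $\psi>0$ and the coordinates of $\zeta$ are linearly independent, an objective of the form $\int(\psi\,\eta^\top\zeta-e^{\eta^\top\zeta})$ is strictly concave in $\eta$ and tends to $-\infty$ along every half-line in its domain. Indeed, in a direction $u$, the exponential term dominates if $u^\top\zeta>0$ on a set of positive measure. Otherwise the linear term has negative slope.

This fact, applied to $\vartheta'$, shows that $Q(\cdot\mid\omega)$ and the limiting initial objective have unique maximizers. Their $\lambda'$ parts are of the form $a\log\lambda'-b\lambda'$ with $a,b>0$. Condition (3) for $L$ and $Q$ follows from $e^{u'}-u'e^u\ge e^u-ue^u$.

Now put $\eta=\vartheta+\iota\log\lambda$. By Fubini's theorem,
$$L(\omega)=\tilde L(\eta,\lambda):=\int\bigl((\eta^\top\xi-\lambda t)f_1^*-e^{\eta^\top\xi-\lambda t}\bigr)\,d\mu.$$
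This function is continuous and strictly concave in $(\eta,\lambda)$ on the closed half-space $\lambda\ge0$, and its superlevel sets are compact. Its unique maximizer on the boundary is $(\bar\eta,0)$, which justifies (2). Its right derivative in $\lambda$ there is $\Gamma$. Hence $L$ has exactly one stationary point $\omega^\dagger$, its strict global maximizer, if $\Gamma>0$. It has none if $\Gamma\le0$.

A stationary point $\omega$ of $L_\varepsilon$ maximizes $Q_\varepsilon(\cdot\mid\omega)$. Any limit of such points as $\varepsilon\to0$ therefore maximizes $Q(\cdot\mid\omega)$ and is stationary for $L$. This proves the second part. From now on, assume $\Gamma>0$.

**Step 3: The limiting EM orbits are bounded.** Let $\omega_{\kappa+1}$ maximize $Q(\cdot\mid\omega_\kappa)$. Since $L$ increases along the orbit, $(\eta_\kappa,\lambda_\kappa)$ stays in a compact subset of the closed half-space. We must show that $\lambda_\kappa$ stays away from zero. Positive constants $c_j$ may depend on the orbit.

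Let $A_\kappa=\langle g_{\vartheta_\kappa}\rangle$ and $G_\kappa=\nabla_\vartheta L(\omega_\kappa)=\nabla_\eta\tilde L(\eta_\kappa,\lambda_\kappa)$. The vectors $G_\kappa$ are bounded. The products $A_\kappa\lambda_\kappa=\langle e^{\eta_\kappa^\top\xi}\rangle$ are bounded above and away from zero. Thus $A_\kappa$ is bounded away from zero, and it suffices to bound it above.

Changing $\vartheta_\kappa$ by $u$ increases $Q(\cdot\mid\omega_\kappa)$ by
$$u^\top G_\kappa-\bigl\langle g_{\vartheta_\kappa}(e^{u^\top\xi}-1-u^\top\xi)\bigr\rangle.$$
The actual update maximizes this expression. Differentiating in the direction $\iota$ gives the first relation below. Taking $u$ to be a small fixed multiple of $G_\kappa/A_\kappa$, and using (3), gives the second:
$$A_{\kappa+1}-A_\kappa=\iota^\top G_\kappa,\qquad L(\omega_{\kappa+1})-L(\omega_\kappa)\ge c_1\frac{|G_\kappa|^2}{A_\kappa}.\tag{7}$$

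Let $\Delta_\kappa=\tilde L(\bar\eta,0)-L(\omega_\kappa)$. If some $\Delta_\kappa$ is negative, the rest of the orbit lies in a compact superlevel set that avoids $\lambda=0$, and we are done. Suppose instead that all $\Delta_\kappa\ge0$.

Since $\Gamma>0$, we have $\tilde L(\bar\eta,\lambda)>\tilde L(\bar\eta,0)$ for small $\lambda>0$. Hence there is $\bar A$ such that $A_\kappa\ge\bar A$ implies
$$\Delta_\kappa<\tilde L(\bar\eta,\lambda_\kappa)-\tilde L(\eta_\kappa,\lambda_\kappa)\le c_2|G_\kappa|^2.$$
The last inequality holds because $\tilde L$ is uniformly strongly concave in $\eta$ on compact sets. For such $\kappa$ we have $G_\kappa\ne0$, so (7) gives $\Delta_\kappa>0$ and
$$\sqrt{\Delta_\kappa}-\sqrt{\Delta_{\kappa+1}}\ge\frac{\Delta_\kappa-\Delta_{\kappa+1}}{2\sqrt{\Delta_\kappa}}\ge c_3\frac{|G_\kappa|}{A_\kappa}\ge c_4\log\frac{A_{\kappa+1}}{A_\kappa}.$$
Over any run of consecutive indices with $A_\kappa\ge\bar A$, the quantity $\log A_\kappa$ can therefore rise by at most $\sqrt{\Delta_0}/c_4$. By (7), each maximal run begins at a value no larger than $\max\{A_0,\bar A+\sup_\kappa|\iota^\top G_\kappa|\}$. Thus $A_\kappa$ is bounded.

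**Step 4: Return to the algorithm.** Let $K$ be the closed unit ball around the maximizer of the limiting initial objective. Lemma 1(b) supplies $K'$, $\delta$, and $\kappa_0$, all independent of $\varepsilon$.

For small $\varepsilon$, Step 1, the uniform law of large numbers, and concavity place the event-free start in $K$ with probability tending to one. We may also assume $|Q_\varepsilon-Q|\le\delta/2$ on $K'\times K'$. Apply Lemma 2 to the translate of $K'$ by $\iota\log\varepsilon$, with tolerance $\varepsilon\delta/2$. Lemma 1(b) then gives capture. It also keeps all iterates up to $e^{cn}$ in $K'$, so $\sup h_1\le B\varepsilon$.

Finally, for small $\varepsilon$, $L_\varepsilon(\omega^\dagger)$ exceeds the values of $L_\varepsilon$ on the sphere of radius $r$ around $\omega^\dagger$. There is therefore a local maximizer inside. By the Kullback–Leibler inequality, a global maximizer must satisfy $f_1\lambda e^{-\lambda t}=f_1^*\varepsilon e^{-\varepsilon t}$ almost everywhere under $\mu$. This forces $\lambda=\varepsilon$, which fails throughout the ball when $\varepsilon$ is small. ∎

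### C.4 Proof of Theorem 4

On $\{S_c>0\}$, define
$$b(z)=\int_0^\infty S_c(z+t)\,dt,\qquad m(z)=\frac1{b(z)}\int_0^\infty tS_c(z+t)\,dt.$$
The first two moments of $C-z$ given $C>z$ are $b/S_c$ and $2mb/S_c$. The function $m$ is locally absolutely continuous. Since $(mb)'=-b$ and $b'=-S_c$ almost everywhere,
$$m'=-1+mS_c/b=(\chi^2-1)/2.$$

The function $\bar f(z)=\mathbb Ef_1^*(z\mid X)$ is strictly decreasing on each $I_k$, whereas $\mathbb Ee^{\bar\eta^\top\xi(z,X)}$ is constant there. The indicators of the $I_k$ are features. By (2), this constant is the mean of $\bar f$ under the probability law on $I_k$ with density proportional to $b$. Writing $\operatorname{Cov}_k$ for covariance under that law, we obtain
$$\Gamma=-\sum_k\Bigl(\int_{I_k}b\Bigr)\operatorname{Cov}_k(m,\bar f).\tag{8}$$

If $\chi\le1$, then $m$ is nonincreasing, and every covariance is nonnegative. This proves the first part.

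If $\chi>1$ somewhere, right continuity gives an interval $I_2=(t_1,t_2]$ on which $m$ strictly increases, with $t_1>0$ and $S_c(t_2)>0$. Fix $\alpha_2^*$ and $\beta^*$, and let $\alpha_1^*,\alpha_3^*\to0$. The middle term of (8) has a positive limit. The other terms vanish, because $\bar f\to0$ uniformly on their intervals and $\int(1+m)b<\infty$. This proves the second part.

If $\chi\ge1$, then $m$ is nondecreasing. If $m$ were constant, $(mb)'=-b$ would make $C$ exponential. Otherwise, by continuity, $m$ is nonconstant on some $I_k$. All covariances are then nonpositive and one is negative, so $\Gamma>0$.

Finally, let $S_c$ be log-convex. For $z<z'$, the ratio $S_c(z'+t)/S_c(z+t)$ is nondecreasing in $t$, so $m(z')\ge m(z)$. Hence $\chi\ge1$ almost everywhere, and everywhere by right continuity. ∎

### C.5 Proof of Theorem 5

First consider one stratum. Reported pairs $(z,t)$ have the subprobability law
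$$\nu^*(dz,dt)=\alpha^*\lambda^*e^{-\alpha^*z-\lambda^*t}S_c(z+t)\,dz\,dt.$$
The scores $\sigma_1=\alpha\,\partial_\alpha\ell$ and $\sigma_2=\lambda\,\partial_\lambda\ell$ can be written as $\sigma_j=p_j-q_j$, where
$$p_1=\int(1-\alpha z)\,d\nu^*,\qquad p_2=\int(1-\lambda t)\,d\nu^*,\qquad q_j=\mathbb E[S^*(C)u_j(C)]>0.$$
By Lemma 3, the sum
$$\sigma_1+\sigma_2=\int(2-\alpha z-\lambda t)\,d\nu^*-\mathbb E[S^*(C)\,C\,h(C)]\tag{9}$$
is strictly decreasing in each parameter. It vanishes at $\omega^*$.

**Step 1: If $\omega\preceq\omega^*$ and $\omega\ne\omega^*$, then $\sigma_1>0$ or $\sigma_2<0$.** Put $\rho=S^*/S$, and first suppose that $\mathbb E\rho(C)<\infty$. Define
$$\nu(dz,dt)=\alpha\lambda e^{-\alpha z-\lambda t}\,\mathbb E[\rho(C)\,\mathbb I(C>z+t)]\,dz\,dt.$$
Differentiating $1-S(y)=\iint_{z+t\le y}\alpha\lambda e^{-\alpha z-\lambda t}\,dz\,dt$ in the parameters and applying Fubini's theorem gives
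$$q_1=\int(1-\alpha z)\,d\nu,\qquad q_2=\int(1-\lambda t)\,d\nu.$$
The density ratio $\psi=d\nu/d\nu^*$ is proportional to
$$e^{(\alpha^*-\alpha)z-(\lambda-\lambda^*)t}\,\bar\rho(z+t),\qquad\bar\rho(y)=\mathbb E[\rho(C)\mid C>y].$$

Let $C_y$ have the law of $C$ given $C>y$. For $y<y'$, the variable $C_{y'}$ is stochastically larger than $C_y$. By log-concavity, $C_{y'}-y'$ is stochastically smaller than $C_y-y$. The quantile coupling therefore satisfies $0\le C_{y'}-C_y\le y'-y$. Since $(\log\rho)'=h-h^*$, Lemma 3(c) gives
$$e^{-(\alpha^*-\alpha)(y'-y)}\le\frac{\bar\rho(y')}{\bar\rho(y)}\le e^{(\lambda-\lambda^*)(y'-y)}.$$
Thus $\psi$ is nondecreasing in $z$, strictly if $\alpha<\alpha^*$. It is nonincreasing in $t$, strictly if $\lambda>\lambda^*$.

Log-concavity also makes $S_c(z'+t)/S_c(z+t)$ nonincreasing in $t$ for $z<z'$. Under normalized $\nu^*$, each coordinate is therefore stochastically nonincreasing given the other. For $z<z'$, conditional expectations over $t$ satisfy
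$$\mathbb E[\psi(z',t)\mid z']\ge\mathbb E[\psi(z,t)\mid z']\ge\mathbb E[\psi(z,t)\mid z].$$
Hence the ratio of the $z$-marginals of $\nu$ and $\nu^*$ is nondecreasing. Symmetrically, the ratio of the $t$-marginals is nonincreasing. At least one is strictly monotone.

After normalization, $\nu$ consequently has a mean of $z$ at least as large as that of $\nu^*$, and a mean of $t$ at most as large. Writing $|\cdot|$ for total mass, we obtain
$$\frac{p_1}{q_1}\ge\frac{|\nu^*|}{|\nu|}\ge\frac{p_2}{q_2},\tag{10}$$
with at least one strict inequality. This excludes $\sigma_1\le0\le\sigma_2$.

If $\mathbb E\rho(C)=\infty$, apply (10) to $\min\{C,\tau\}$, which also satisfies Assumption 3. As $\tau\to\infty$, the quantities $p_2$ and $q_2$ converge by dominated convergence. By Fatou's lemma, $|\nu|\ge\mathbb E\rho(\min\{C,\tau\})-1\to\infty$. Thus $p_2\le0$ and $\sigma_2<0$.

By symmetry, $\omega\succeq\omega^*$ and $\omega\ne\omega^*$ imply $\sigma_1<0$ or $\sigma_2>0$.

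**Step 2: Uniqueness.** At a stationary point of the stratified model, $\sigma_1=0$ in every stratum, and a positively weighted sum of the $\sigma_2$ vanishes.

If $\lambda>\lambda^*$, then $\sigma_2<0$ in every stratum. This follows from (9) when $\alpha\ge\alpha^*$, and from Step 1 when $\alpha<\alpha^*$. Likewise, $\lambda<\lambda^*$ gives $\sigma_2>0$ in every stratum. Hence $\lambda=\lambda^*$. If now $\alpha\ne\alpha^*$ in some stratum, (9) and Step 1 give opposite strict signs for its $\sigma_2$. Therefore $\omega=\omega^*$.

**Step 3: Consistency.** By (4), with probability tending to one, the first update lies in a fixed compact set whatever the initial value. The population update is unique and satisfies the population version of (4), so its orbits are bounded. Lemmas 1(b) and 2, applied to $\ell$ and $\bar Q$, complete the proof. ∎

### C.6 Proof of Proposition 1

Put $a(x)=\alpha^*e^{\beta^*x}$. Integrating (2) over $z$ and $t$ gives
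$$\mathbb E\,g(X)=\mathbb E[Xg(X)]=0,\qquad\Gamma=\mathbb E[g(X)/\gamma(X)],$$
where
$$g(x)=\frac{e^{\bar\eta_1+\bar\eta_2x}}{\gamma(x)^2}-\frac{a(x)}{\gamma(x)(a(x)+\gamma(x))}.$$
The sign of $g$ is that of $\bar\eta_1+\bar\eta_2x+\log(1/a(x)+1/\gamma(x))$. This function is strictly convex because $\gamma_1\ne\beta^*$, so it has at most two zeros. Since $X$ has at least three support points and $\mathbb Eg(X)=0$, the variable $g(X)$ takes both signs with positive probability.

Within the convex hull of the support, the set $\{g\le0\}$ is thus an interval $[x_1,x_2]$ with $x_1<x_2$. Let $l$ be the affine function that agrees with $1/\gamma$ at $x_1$ and $x_2$. Since $\gamma_1\ne0$, the function $1/\gamma$ is strictly convex. Hence $(1/\gamma-l)g\ge0$, with strict inequality wherever $g>0$. Consequently,
$$\Gamma=\mathbb E\bigl[(1/\gamma(X)-l(X))\,g(X)\bigr]>0.\qquad∎$$
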